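\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\mC}{\mathbb C}
\newcommand{\mR}{\mathbb R}
\newcommand{\Herm}{\mathbf H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\mr}{\operatorname{mr}}
\newcommand{\trace}{\operatorname{trace}}

\title{Phases of a covariance matrix and the number of\\ linear relations in the Frisch scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear relations can hold among $n$ complex variables that are measured with independent errors. Suppose that the covariance $\Sigma$ of the measurements is positive definite and that $\Sigma^{-1}$ has no zero entries, and collect the arguments of these entries in an antisymmetric matrix $\theta$. We prove that the number of relations is at most $\max\{1,2\Phi/\pi\}$, where $\Phi$ is the maximum of $\sum_i\theta_{i\sigma(i)}$ over all permutations $\sigma$. The resulting threshold $\Phi=k\pi/2$ for $k$ relations is best possible whenever $2\le k\le n/2$. For Shapiro's relaxation we show that, if $\Sigma$ is irreducible and the nonzero off-diagonal entries of $-\Sigma$ have arguments in $[-\alpha,\alpha]$, then there are at most $\max\{1,2n\alpha/\pi\}$ relations. Ning, Georgiou, Tannenbaum and Boyd showed that angles below $\pi/2^n$ exclude two relations. By our bound, angles below $k\pi/(2n)$ exclude $k$ relations for every $k\ge2$, and this angle is optimal when $k$ is a proper divisor of $n$. The proof rests on the geometry of curves on a sphere.
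\end{abstract}

\section{Introduction}

When every variable is measured with error, the data do not determine which linear laws the error-free variables obey. The Frisch scheme \cite{Frisch,Kalman} assumes only that the errors are uncorrelated with each other and with the underlying variables. It then asks for the largest number of simultaneous relations that the covariance $\Sigma$ permits. The aim of this paper is to bound that number for complex data, such as array measurements or a spectral density at one frequency, using phases alone.

For real data, the case of a single relation is classical. Reiers{\o}l \cite{Reiersol} characterized it by the signs of the entries of $\Sigma^{-1}$. Shapiro \cite{Shapiro} did the same, in terms of the signs of $\Sigma$, for a relaxation that allows negative noise variances. Both problems are NP-hard in general \cite{TVX}, so one relies on convex heuristics \cite{NGTB,ZRQ} and on bounds that certify their output \cite{Guttman,Woodgate}. For complex data, the case of a single factor is treated in \cite{AD}. The work closest to ours is that of Ning, Georgiou, Tannenbaum and Boyd \cite[\S4.6]{NGTB}. They proved that only one relation is possible if $\Sigma$ is irreducible and the nonzero off-diagonal entries of $-\Sigma$ have arguments in $(-\pi/2^n,\pi/2^n)$.

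That theorem leaves open what happens once a second relation becomes possible. For instance, it says nothing about a large array whose phases stay within a few degrees. We show that the number of relations grows at most linearly with the phases: when $\Sigma^{-1}$ has no zero entries, $k\ge2$ relations require a total phase of at least $k\pi/2$. The total phase is the value of an assignment problem, and the moduli of the entries play no role. The threshold is exact for all $n\ge2k$. In the setting of \cite{NGTB}, the corresponding result is that angles below $k\pi/(2n)$ exclude $k$ relations. Its first case, $k=2$, replaces $\pi/2^n$ by $\pi/n$.

Sections~\ref{sec:notation} and~\ref{sec:data} fix the notation and the model. Section~\ref{sec:main} states and proves the bounds. Section~\ref{sec:sharp} gives the matching constructions, and Section~\ref{sec:cert} discusses the use of the bounds as certificates. Section~\ref{sec:concl} records what remains open.

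\section{Notation}\label{sec:notation}

\begin{tabular}{ll}
$\Herm_{n,+}$ & positive semidefinite Hermitian $n\times n$ matrices\\
$M>0$, $M\ge0$ & $M$ is positive definite, positive semidefinite\\
$M'$, $M^*$, $\cN(M)$ & transpose, conjugate transpose, null space\\
$V$, $\one$ & the set $\{1,\dots,n\}$, a vector of ones\\
$M[J]$ & principal submatrix with indices in $J\subseteq V$\\
$a(J)$ & $\sum_{i\in J}a_i$, for $a\in\mR^n$\\
$\delta(v,w)$ & $\arccos\operatorname{Re}(v^*w)$, the geodesic distance on the unit sphere of $\mC^d$
\end{tabular}

\medskip
The \emph{graph} of a Hermitian matrix $M$ joins $i\ne j$ when $M_{ij}\neq0$, and $M$ is \emph{irreducible} if this graph is connected. A \emph{cycle} $C=(i_1,\dots,i_m)$ is oriented and has $m\ge3$ distinct vertices; we put $i_{m+1}=i_1$. For a real matrix $\theta$ we write $\theta(C)=\sum_{h=1}^m\theta_{i_hi_{h+1}}$. For a vector $a$ we write $a(C)=\sum_{h=1}^m a_{i_h}$.

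\section{Data and phases}\label{sec:data}

The measurement is a zero-mean random vector $\mathbf x=\hat{\mathbf x}+\tilde{\mathbf x}$ in $\mC^n$. The noise $\tilde{\mathbf x}$ has a diagonal covariance $D$ and is uncorrelated with $\hat{\mathbf x}$. If $\Sigma$ is the covariance of $\mathbf x$, then that of $\hat{\mathbf x}$ is $\Sigma-D$. The number of independent linear relations among the entries of $\hat{\mathbf x}$ is therefore the nullity of $\Sigma-D$.

A \emph{phase matrix} of a Hermitian matrix $A$ is a real antisymmetric matrix $\theta$ such that
\[
A_{ij}=|A_{ij}|\,e^{\ii\theta_{ij}}\qquad(i\ne j).
\]
Principal values are not required, and our bounds hold for every choice of $\theta$. The \emph{total phase} of $\theta$ is
\[
\Phi(\theta):=\max_{\sigma}\ \sum_{i=1}^n\theta_{i\sigma(i)},
\]
where $\sigma$ ranges over the permutations of $V$. Clearly
\begin{equation}\label{eq:rows}
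0\le\Phi(\theta)\le\sum_{i=1}^n\max_j|\theta_{ij}|.
\end{equation}
Multiplying the variables by nonzero complex constants replaces $\theta_{ij}$ by $\theta_{ij}+\psi_j-\psi_i$ for some $\psi\in\mR^n$. This leaves $\Phi$ unchanged.

\section{Bounds for the problems of Frisch and Shapiro}\label{sec:main}

We follow the terminology of \cite{NGTB}. Throughout, $D$ is real and diagonal.

\begin{problem}[Frisch]
For $\Sigma\in\Herm_{n,+}$, find
$\mr_+(\Sigma):=\min\{\operatorname{rank}(\Sigma-D)\mid \Sigma\ge D\ge0\}$.
\end{problem}

\begin{problem}[Shapiro]
For $\Sigma\in\Herm_{n,+}$, find
$\mr(\Sigma):=\min\{\operatorname{rank}(\Sigma-D)\mid \Sigma\ge D\}$.
\end{problem}

One always has $\mr(\Sigma)\le\mr_+(\Sigma)\le n-1$. Our main results are the following two theorems.

\begin{thm}\label{thm:F}
Let $\Sigma>0$, suppose that $\Sigma^{-1}$ has no zero entries, and let $\theta$ be a phase matrix of $\Sigma^{-1}$. Then
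\[
\mr_+(\Sigma)\ \ge\ n-\max\Big\{1,\ \frac2\pi\,\Phi(\theta)\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:S}
Let $\Sigma\in\Herm_{n,+}$ be irreducible, and let $\theta$ be a phase matrix of $-\Sigma$.
\begin{itemize}
\item[i)] If $\Sigma$ has no zero entries, then $\mr(\Sigma)\ge n-\max\{1,\frac2\pi\Phi(\theta)\}$.
\item[ii)] If $|\theta_{ij}|\le\alpha_i\le\pi/2$ for all $i,j$, then $\mr(\Sigma)\ge n-\max\{1,\frac2\pi\sum_i\alpha_i\}$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:uniform}
Let $\Sigma\in\Herm_{n,+}$ be irreducible, and suppose that the nonzero off-diagonal entries of $-\Sigma$ have arguments in $[-\alpha,\alpha]$. Then
\[
\mr(\Sigma)\ \ge\ n-\max\Big\{1,\ \frac{2n\alpha}{\pi}\Big\}.
\]
In particular, if $k\ge2$ is an integer and $\alpha<k\pi/(2n)$, then $\mr(\Sigma)\ge n-k+1$. The same bounds hold for $\mr_+(\Sigma)$ if, instead, $\Sigma>0$ and all entries of $\Sigma^{-1}$ are nonzero with arguments in $[-\alpha,\alpha]$.
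\end{cor}

\begin{proof}
The displayed bound is trivial for $\alpha>\pi/2$. Otherwise use Theorem~\ref{thm:S}(ii). For $\mr_+$, use Theorem~\ref{thm:F} and \eqref{eq:rows}.
\end{proof}

If $\Sigma$ is real and $\Sigma^{-1}$ becomes entrywise positive after the signs of some variables are changed, then $\theta$ can be chosen with $\Phi(\theta)=0$. Thus Theorem~\ref{thm:F} contains the sufficiency of Reiers{\o}l's condition for $\mr_+(\Sigma)=n-1$. Likewise, the case $\alpha=0$ of Corollary~\ref{cor:uniform} gives the sufficiency of Shapiro's condition, and the case $\alpha<\pi/2^n$ is the theorem of \cite{NGTB}.

Related questions have been studied elsewhere. Rugh \cite{Rugh} extended Perron--Frobenius theory to complex matrices. His condition involves the moduli and the diagonal, and it yields a simple leading eigenvalue. Real sign patterns that force a small nullity are studied in \cite{AHLH}. The angle $\pi/n$ appears in \cite[Theorem~4.2]{EOKC}, where it ensures strong duality for rotation averaging on a cycle graph.

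Our argument borrows several ideas. We represent a null space by one vector per vertex, as in \cite{LS}. We put these vectors in radial isotropic position, a normalization due to Tyler, Barthe and Forster \cite{Tyler,Barthe,Forster}. Isotropy then keeps the vectors from concentrating, much as in the spectral embeddings of \cite{LOT}. The step particular to our problem is that positive semidefiniteness forces some of the vectors onto a short curve.

\subsection{The geometry of the null space}

A \emph{null configuration} of $M\in\Herm_{n,+}$ in $\mC^d$ is a family of nonzero vectors $u_1,\dots,u_n$ that span $\mC^d$ and satisfy
\begin{equation}\label{eq:null}
\sum_{j}M_{ij}u_j=0\qquad(i\in V).
\end{equation}
If the columns of an $n\times d$ matrix are independent null vectors of $M$ and no row is zero, then the transposed rows form a null configuration. The image of a null configuration under an invertible linear map is again one.

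\begin{lemma}\label{lem:cycle}
Let $M\in\Herm_{n,+}$ be irreducible, let $\theta$ be a phase matrix of $-M$, and let $(u_i)$ be a null configuration in $\mC^d$ with $d\ge2$. Put
\[
v_i=u_i/\|u_i\|,\qquad b_{ij}=b_{ji}=\delta(v_i,e^{\ii\theta_{ij}}v_j).
\]
Then the graph of $M$ has a cycle $C$ with
\begin{equation}\label{eq:short}
\theta(C)\ge\max\{\pi,\ b(C)\}.
\end{equation}
\end{lemma}

\begin{proof}
For any cycle $C=(i_1,\dots,i_m)$ define
\begin{equation}\label{eq:lift}
z_h=e^{\ii\tau_h}v_{i_h},\qquad \tau_1=0,\qquad \tau_{h+1}=\tau_h+\theta_{i_hi_{h+1}}.
\end{equation}
Then $\delta(z_h,z_{h+1})=b_{i_hi_{h+1}}$ and $z_{m+1}=e^{\ii\theta(C)}z_1$.

Call an edge $ij$ \emph{transversal} if $v_i$ and $v_j$ are linearly independent over $\mC$. Such an edge has $b_{ij}>0$. At least one exists, because the graph is connected and the $v_i$ span $\mC^d$ with $d\ge2$.

Suppose that no cycle satisfies \eqref{eq:short}. We claim that every cycle has $\theta(C)\le b(C)$, with strict inequality if it contains a transversal edge. If $\theta(C)<0$ this is clear. If $\theta(C)\ge\pi$, it follows from the failure of \eqref{eq:short}. If $0\le\theta(C)<\pi$, the triangle inequality gives
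\[
\theta(C)=\delta(z_1,z_{m+1})\le b(C).
\]
Equality places every $z_h$ on the unique shortest arc from $z_1$ to $z_{m+1}$, which is $\{e^{\ii t}z_1\mid 0\le t\le\theta(C)\}$. Then no edge of $C$ is transversal. This proves the claim.

Put $\tilde b_{ij}=b_{ij}-\epsilon$ on transversal edges and $\tilde b_{ij}=b_{ij}$ on the others. There are finitely many cycles, so for small $\epsilon>0$ we have $\tilde b_{ij}\ge0$ on every edge and $\theta(C)\le\tilde b(C)$ for every cycle. Give each oriented edge $i\to j$ the length $\tilde b_{ij}-\theta_{ij}$. Every cycle then has nonnegative length, and so does every closed walk $i\to j\to i$. Hence the shortest length $\psi_j$ of a walk from vertex $1$ to vertex $j$ is finite, and $\psi_j\le\psi_i+\tilde b_{ij}-\theta_{ij}$. Using both orientations, we obtain on every edge
\begin{equation}\label{eq:psi}
|\theta_{ij}+\psi_j-\psi_i|\le\tilde b_{ij}\le b_{ij}\le\pi .
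\end{equation}

Let $r_i=\|u_i\|$. Multiplying \eqref{eq:null} by $u_i^*$ and summing over $i$ gives
\[
\sum_iM_{ii}r_i^2=2\sum_{i<j}|M_{ij}|\,r_ir_j\cos b_{ij}.
\]
The vector $y\in\mC^n$ with $y_i=r_ie^{\ii\psi_i}$ therefore satisfies
\[
y^*My=2\sum_{i<j}|M_{ij}|\,r_ir_j\big(\cos b_{ij}-\cos(\theta_{ij}+\psi_j-\psi_i)\big).
\]
By \eqref{eq:psi} no term is positive, and the terms of transversal edges are negative. This contradicts $M\ge0$.
\end{proof}

The next lemma is the source of the constant $2/\pi$.

\begin{lemma}\label{lem:curve}
In the setting of Lemma~\ref{lem:cycle}, let $C$ satisfy \eqref{eq:short}. Then there is $Q\in\Herm_{d,+}$ with
\[
\trace Q=\frac2\pi\,\theta(C)\qquad\text{and}\qquad v_i^*Qv_i\ge1\quad(i\in C).
\]
\end{lemma}

\begin{proof}
Let $L=\theta(C)$. Join consecutive points $z_1,\dots,z_{m+1}$ of \eqref{eq:lift} by shortest arcs on the sphere. The resulting path has length $b(C)\le L$, so it has a parametrization $\gamma$ on $[0,L]$ with speed at most one. Since $\gamma(L)=e^{\ii L}\gamma(0)$, the rule $\gamma(s+L)=e^{\ii L}\gamma(s)$ extends $\gamma$ to $\mR$, with $\delta(\gamma(s),\gamma(s+t))\le|t|$. The function $\gamma\gamma^*$ has period $L$. Define
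\[
Q=\frac2\pi\int_0^L\gamma(s)\gamma(s)^*\,ds .
\]
Then $Q\ge0$ and $\trace Q=2L/\pi$. Each $v_i$ with $i\in C$ equals some $\gamma(s)$ up to a factor of modulus one. As $L\ge\pi$,
\[
v_i^*Qv_i=\frac2\pi\int_{-L/2}^{L/2}|\gamma(s)^*\gamma(s+t)|^2\,dt
\ \ge\ \frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2t\,dt=1.\qedhere
\]
\end{proof}

The third lemma is known \cite{Tyler,Barthe,Forster}. We include a proof of the weighted complex form that we need.

\begin{lemma}\label{lem:iso}
Let $u_1,\dots,u_n\in\mC^d$ be nonzero, and let $p_1,\dots,p_n>0$ sum to one. Suppose that
\begin{equation}\label{eq:stable}
\sum_{i:\,u_i\in W}p_i<\frac{\dim W}{d}\qquad\text{for every subspace $W$ with $0<\dim W<d$.}
\end{equation}
Then there is an invertible $T$ such that the vectors $v_i=Tu_i/\|Tu_i\|$ satisfy $\sum_ip_iv_iv_i^*=I/d$.
\end{lemma}

\begin{proof}
We minimize $f(P)=\sum_ip_i\log(u_i^*Pu_i)$ over $P>0$ with $\det P=1$. Take a minimizing sequence, and denote the eigenvalues of its general term by $\lambda_1\ge\dots\ge\lambda_d$. After passing to a subsequence, corresponding orthonormal eigenvectors converge to a basis $w_1,\dots,w_d$.

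Let $h(i)$ be the least $h$ with $w_h^*u_i\ne0$. There is $c>0$ such that $u_i^*Pu_i\ge c\lambda_{h(i)}$ for all $i$ and all late terms of the sequence. Put $s_h=\sum_{i:\,h(i)\le h}p_i$. For $h<d$, condition \eqref{eq:stable} applied to the span of $w_{h+1},\dots,w_d$ gives $s_h>h/d$. Since $\sum_h\log\lambda_h=0$, summation by parts yields
\[
f(P)\ge\log c+\sum_{h=1}^{d-1}\Big(s_h-\frac hd\Big)\log\frac{\lambda_h}{\lambda_{h+1}} .
\]
Hence $\lambda_1/\lambda_d$ stays bounded, and a subsequence converges to a minimizer $P>0$.

Let $T=P^{1/2}$. For every Hermitian $H$ of trace zero, the derivative of $f(Te^{tH}T)$ at $t=0$ vanishes. This derivative is $\sum_ip_iv_i^*Hv_i$. Thus $\sum_ip_iv_iv_i^*$ is a multiple of the identity, and its trace is one.
\end{proof}

\subsection{A bound on the nullity}

Both theorems follow from the next statement.

\begin{prop}\label{prop:core}
Let $M\in\Herm_{n,+}$ be irreducible with nullity $k\ge2$, and let $\theta$ be a phase matrix of $-M$. Let $a_1,\dots,a_n\ge0$ satisfy
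\begin{equation}\label{eq:cover}
\theta(C)\le a(C)\qquad\text{for every cycle $C$ in the graph of $M$.}
\end{equation}
Assume that {\rm(a)} $a_i\le\pi/2$ for all $i$, or that {\rm(b)} no off-diagonal entry of $M$ is zero. Then
\[
a(V)\ge k\pi/2 .
\]
\end{prop}

\begin{proof}
Suppose that $a(V)<k\pi/2$. By slightly increasing the zero entries of $a$, we may assume that all $a_i>0$.

For nonempty $J\subseteq V$ let $\nu(J)$ be the nullity of $M[J]$. Let $\rho$ be the largest value of $\nu(J)/a(J)$, and fix a set $J$ that attains it and is minimal under inclusion. Put $d=\nu(J)$. Since $\rho\ge k/a(V)>2/\pi$, we have $d\ge1$ and
\begin{equation}\label{eq:light}
a(J)<d\pi/2 .
\end{equation}
By minimality,
\begin{equation}\label{eq:minimal}
\nu(K)<\rho\,a(K)\qquad\text{for every nonempty $K\subsetneq J$.}
\end{equation}

Both $\nu$ and $a$ are additive over the blocks of a block diagonal matrix, so \eqref{eq:minimal} shows that $M[J]$ is irreducible. Moreover, no coordinate vanishes on all of $\cN(M[J])$, since deleting that index would increase the ratio $\nu/a$. A basis of $\cN(M[J])$ therefore gives a null configuration $(u_i)_{i\in J}$ of $M[J]$ in $\mC^d$.

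\medskip\noindent\emph{Case 1: $d\ge2$.}
We verify \eqref{eq:stable} for $p_i=a_i/a(J)$, $i\in J$. Let $0<\dim W<d$ and put $K=\{i\in J\mid u_i\notin W\}$. This set is nonempty, and \eqref{eq:stable} is trivial if $K=J$. So let $K\ne J$. Each linear functional $\xi$ that vanishes on $W$ gives a null vector $(\xi(u_i))_{i\in J}$ of $M[J]$ supported in $K$. Distinct functionals give distinct vectors, because the $u_i$ span $\mC^d$. With \eqref{eq:minimal} we get
\[
d-\dim W\le\nu(K)<\rho\,a(K)=d\sum_{i\in K}p_i ,
\]
which is \eqref{eq:stable}.

By Lemma~\ref{lem:iso} we may thus choose the configuration so that the vectors $v_i=u_i/\|u_i\|$ satisfy
\[
\sum_{i\in J}a_iv_iv_i^*=\frac{a(J)}d\,I .
\]
Apply Lemmas~\ref{lem:cycle} and~\ref{lem:curve} to this configuration of $M[J]$. They give a cycle $C$ in $J$ with $\theta(C)\ge\pi$, and a matrix $Q\ge0$, such that
\[
a(C)\le\sum_{i\in C}a_i\,v_i^*Qv_i\le\sum_{i\in J}a_i\,v_i^*Qv_i
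=\frac{a(J)}d\cdot\frac2\pi\,\theta(C)<\theta(C).
\]
The last step uses \eqref{eq:light}. This contradicts \eqref{eq:cover}.

\medskip\noindent\emph{Case 2: $d=1$.}
Now $\cN(M[J])$ is spanned by a vector $x$ with no zero entries. The null vectors of $M$ that vanish outside $J$ form a space of dimension at least $k-|V\setminus J|$ and at most one. Hence $|V\setminus J|\ge k-1\ge1$. We claim that
\begin{equation}\label{eq:nbr}
a(J)+a_j\ge\pi\qquad\text{for every $j\notin J$ adjacent to a vertex of $J$.}
\end{equation}
Since $M\ge0$, the column $(M_{ij})_{i\in J}$ equals $M[J]g$ for some vector $g$. The matrix
\[
\tilde M=\begin{bmatrix}I\\ g^*\end{bmatrix}M[J]\begin{bmatrix}I& g\end{bmatrix}
\]
is positive semidefinite. It has the same off-diagonal entries as $M[J\cup\{j\}]$, with $j$ listed last, so it is irreducible. The columns of $\left[\begin{smallmatrix}x&-g\\0&1\end{smallmatrix}\right]$ are independent null vectors of $\tilde M$, and this matrix has no zero row. Lemma~\ref{lem:cycle} gives a cycle $C$ in $J\cup\{j\}$ with $\theta(C)\ge\pi$. Now \eqref{eq:nbr} follows from \eqref{eq:cover}.

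Under (a), irreducibility of $M$ provides such a vertex $j$. Then \eqref{eq:nbr} gives $a(J)\ge\pi/2$, contrary to \eqref{eq:light}. Under (b), \eqref{eq:nbr} holds for every $j\notin J$. Since $a(J)<\pi/2$,
\[
a(V)\ge a(J)+(k-1)\big(\pi-a(J)\big)=\pi+(k-2)\big(\pi-a(J)\big)\ge k\pi/2 ,
\]
which is again a contradiction.
\end{proof}

\subsection{Proof of the bound for Shapiro's problem (Theorem~\ref{thm:S})}\label{sec:proofS}

Let $M=\Sigma-D\ge0$ have nullity $k$. We may assume $k\ge2$. The matrix $M$ is irreducible, and $\theta$ is a phase matrix of $-M$. For (ii), the weights $a_i=\alpha_i$ satisfy \eqref{eq:cover} and (a). Proposition~\ref{prop:core} gives $k\le\frac2\pi\sum_i\alpha_i$.

For (i) we use duality for the assignment problem \cite{Kuhn}. It states that for any real square matrix $\theta$ there are real numbers $s_i,t_j$ with
\[
\theta_{ij}\le s_i+t_j\quad\text{for all }i,j,\qquad \sum_i(s_i+t_i)=\max_\sigma\sum_i\theta_{i\sigma(i)} .
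\]
Put $a_i=s_i+t_i$. Then $a_i\ge\theta_{ii}=0$. Summing the inequalities around a cycle gives
\begin{equation}\label{eq:dual}
\theta(C)\le a(C)\quad\text{for every cycle $C$},\qquad a(V)=\Phi(\theta).
\end{equation}
Proposition~\ref{prop:core}, with hypothesis (b), yields $k\le\frac2\pi\Phi(\theta)$. \qed

\subsection{Proof of the bound for Frisch's problem (Theorem~\ref{thm:F})}

We pass to the inverse covariance as in the dual decomposition of \cite[\S4.2]{NGTB}, keeping only the variables that carry noise. Let $S=\Sigma^{-1}$, and suppose that $\Sigma\ge D\ge0$ and that $\Sigma-D$ has nullity $k\ge2$.

With $F=S^{1/2}D^{1/2}$, the matrix $\Sigma-D$ is congruent to $I-FF^*$. The latter has the same eigenvalues as $I-F^*F=I-D^{1/2}SD^{1/2}$. Let $K=\{i\mid D_{ii}>0\}$. Then $I-F^*F$ is the direct sum of an identity matrix and a matrix congruent to
\[
M=D[K]^{-1}-S[K].
\]
Hence $M\ge0$ has nullity $k$. Its off-diagonal entries are the nonzero numbers $-S_{ij}$, so $M$ is irreducible and $\theta[K]$ is a phase matrix of $-M$. Choose weights $a\ge0$ for $\theta$ as in \eqref{eq:dual}, and restrict them to $K$. Proposition~\ref{prop:core}, with hypothesis (b), gives $k\pi/2\le a(K)\le\Phi(\theta)$. \qed

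\section{Sharpness of the bounds}\label{sec:sharp}

We obtain $k$ relations by coupling $k$ copies of a path on $\ell$ vertices. Each copy accounts for slightly more than $\pi/2$ of phase.

\begin{thm}\label{thm:sharp}
Let $k,\ell\ge2$ be integers, $n\ge k\ell$ and $\alpha>\pi/(2\ell)$. There are $n\times n$ matrices $\Sigma_1,\Sigma_2>0$ with
\[
\mr_+(\Sigma_1)\le n-k,\qquad \mr(\Sigma_2)\le\mr_+(\Sigma_2)\le n-k,
\]
such that $\Sigma_1^{-1}$ and $-\Sigma_2$ have the same off-diagonal entries. These entries are nonzero, have arguments in $(-\alpha,\alpha)$, and are real and positive outside the leading $k\ell\times k\ell$ block.
\end{thm}

\begin{proof}
Choose $\beta$ with $\pi/(2\ell)<\beta<\min\{\alpha,\pi/\ell\}$. Then $\beta<\pi/2$ and $\cos\ell\beta<0$. Let $e_1,\dots,e_\ell$ be the standard basis of $\mC^\ell$, and define Hermitian $\ell\times\ell$ matrices $A$ and $B$ by
\[
z^*Az=\sum_{j=1}^{\ell-1}|z_j-e^{\ii\beta}z_{j+1}|^2,\qquad
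B=\epsilon\one\one'+e^{\ii\beta}e_\ell e_1'+e^{-\ii\beta}e_1e_\ell' .
\]
We have $A\ge0$, and $\cN(A)$ is spanned by the vector $x$ with $x_j=e^{-\ii j\beta}$. Fix $\epsilon>0$ so small that
\[
x^*Bx=\epsilon|\one'x|^2+2\cos\ell\beta<0 .
\]
On the unit sphere, $z^*Bz$ is negative near $\cN(A)$, and $z^*Az$ is bounded away from zero elsewhere. Thus $A-tB>0$ for small $t>0$. For large $t$ the diagonal of $A-tB$ is negative. Hence there is $t>0$ for which $A-tB$ is positive semidefinite and singular.

Let $P=\one\one'/k$ be the orthogonal projection onto the constant vectors of $\mC^k$, and put
\[
M=I_k\otimes A-t\,P\otimes B=(I_k-P)\otimes A+P\otimes(A-tB).
\]
The second expression shows that $M\ge0$ and that its nullity is at least $(k-1)+1=k$. By the first, each off-diagonal entry of $-M$ is $t\epsilon/k$ plus a nonnegative combination of $e^{\ii\beta}$ and $e^{-\ii\beta}$. It is therefore nonzero, with argument in $(-\beta,\beta)$.

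To increase the size by one, replace $M$ by
\[
\begin{bmatrix}M+\eta\one\one'&-\eta\one\\-\eta\one'&\eta\end{bmatrix},\qquad\eta>0 .
\]
The Schur complement of the last entry is $M$, so positive semidefiniteness and the nullity are preserved. The new off-diagonal entries of $-M$ are positive. For small $\eta$, the old ones stay in the open sector, and those that were positive stay positive. Repeat this step until the size is $n$.

Finally, take $\lambda>\|M\|$ and set $\Sigma_1=(\lambda I-M)^{-1}$ and $\Sigma_2=M+I$. Both $\Sigma_1-\lambda^{-1}I$ and $\Sigma_2-I$ are positive semidefinite with null space $\cN(M)$.
\end{proof}

\begin{cor}\label{cor:exact}
Let $2\le k\le n/2$.
\begin{itemize}
\item[i)] Among the pairs $(\Sigma,\theta)$ in Theorem~\ref{thm:F} with $\mr_+(\Sigma)\le n-k$, the infimum of $\Phi(\theta)$ is $k\pi/2$. With $\mr$ in place of $\mr_+$, the same holds for $\Phi(\theta)$ in Theorem~\ref{thm:S}(i) and for $\sum_i\alpha_i$ in Theorem~\ref{thm:S}(ii).
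\item[ii)] In either setting of Corollary~\ref{cor:uniform}, the infimum $\alpha_{n,k}$ of the angles $\alpha$ that allow $k$ relations satisfies
\[
\frac{k\pi}{2n}\le\alpha_{n,k}\le\frac{\pi}{2\lfloor n/k\rfloor}.
\]
In particular, $\alpha_{n,k}=k\pi/(2n)$ when $k$ divides $n$.
\end{itemize}
\end{cor}

\begin{proof}
The lower bounds were proved in Section~\ref{sec:main}. For (i), take $\ell=2$ in Theorem~\ref{thm:sharp} and use principal arguments. The right side of \eqref{eq:rows} is then at most $2k\alpha$, and we let $\alpha$ decrease to $\pi/4$. For (ii), take $\ell=\lfloor n/k\rfloor$.
\end{proof}

In the bounds involving $\Phi$, the absence of zero entries cannot be weakened to irreducibility. To see this, let $n=2m+1$ and
\[
M=\sum_{h=1}^m g_hg_h^*,\qquad g_h=e_{2h-1}-e_{2h}+\ii e_n\in\mC^n .
\]
This matrix is irreducible and has nullity $m+1$. Yet $-M$ has a phase matrix whose only nonzero entries are $\pm\pi/2$ in the last row and column, so that $\Phi\le\pi$. The last step in the proof of Theorem~\ref{thm:sharp} turns $M$ into covariances with $m+1$ relations for both problems.

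\section{Certificates from phases}\label{sec:cert}

Once a phase matrix is chosen, the bound of Theorem~\ref{thm:F} is obtained by solving one assignment problem. When $\Sigma$ has zero entries, a linear program optimizes the weights in Theorem~\ref{thm:S}(ii) and the phases of the variables together.

\begin{cor}
Let $\Sigma\in\Herm_{n,+}$ be irreducible, and let $\theta$ be a phase matrix of $-\Sigma$. Suppose that the linear program
\[
\tau=\min_{a,\psi\in\mR^n}\Big\{a(V)\ \Big|\ 0\le a_i\le\frac\pi2,\quad \theta_{ij}+\psi_j-\psi_i\le a_i\ \text{ whenever }\Sigma_{ij}\ne0\Big\}
\]
is feasible. Then $\mr_+(\Sigma)\ge\mr(\Sigma)\ge n-\max\{1,2\tau/\pi\}$.
\end{cor}

\begin{proof}
Summing the constraints around a cycle gives \eqref{eq:cover}. Apply Proposition~\ref{prop:core}, with hypothesis (a), to $\Sigma-D$.
\end{proof}

As an illustration, take $n=60$ and a uniform angle $\alpha$. The table compares the bound on the number of relations with the number that our construction is guaranteed to reach.

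\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}\hline
$\alpha$ & $5^\circ$ & $10^\circ$ & $16^\circ$ & $20^\circ$ & $31^\circ$ & $40^\circ$\\ \hline\hline
upper bound (Corollary~\ref{cor:uniform}) & 3 & 6 & 10 & 13 & 20 & 26\\ \hline
construction (Theorem~\ref{thm:sharp}) & 3 & 6 & 10 & 12 & 20 & 20\\ \hline
\end{tabular}
\end{center}

For comparison, consider what the real theory gives when $\alpha<\pi/2$. If $M=\Sigma-D\ge0$ has nullity $k$, then $\operatorname{Re}M\ge0$ is irreducible with nonpositive off-diagonal entries, so its nullity is at most one. Its null space contains $\cN(M)\cap\overline{\cN(M)}$, whence $2k-n\le1$. In the table this would give the bound $30$ at every angle.

\section{Conclusions}\label{sec:concl}

We have bounded the number of linear relations in the Frisch scheme by the phases of the data. When $\Sigma^{-1}$ has no zero entries, $k\ge2$ relations require a total phase of at least $k\pi/2$, and no larger threshold is valid when $n\ge2k$. For irreducible $\Sigma$, a sector of half-angle $\alpha$ for the off-diagonal entries of $-\Sigma$ allows at most $\max\{1,2n\alpha/\pi\}$ relations.

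These bounds are sharp in the worst case, but they do not determine the minimum rank of an individual matrix. For a uniform angle, Corollary~\ref{cor:exact} locates $\alpha_{n,k}$ exactly when $k$ is a proper divisor of $n$. For other $k\le n/2$ it leaves a factor of at most $1+1/\lfloor n/k\rfloor$, and we have not closed this gap.

\end{document}
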